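\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Sy}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\nf}[1]{\|#1\|_F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Quadratic equations at the orbit dimension]{Solving Systems of Quadratic Equations at the Orbit Dimension via Exponential-type Restarts}
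\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of a symmetric matrix $M\in\R^{n\times n}$ from $m$ Gaussian quadratic measurements $y_i=a_i^\T Ma_i$, when nothing is known about its spectrum. Let $d(M)$ be the dimension of the set of symmetric matrices with the same eigenvalues as $M$. For every fixed $\epsilon>0$ we give an algorithm which, for each $M$, converges linearly to $M$ with high probability from $m\ge d(M)+\epsilon n^2$ noiseless measurements, at polynomial cost per step. No condition on rank, signature or eigenvalue gaps is needed. With fewer than $d(M)$ measurements, every method fails for almost all choices of eigenvectors, even if it is told the eigenvalues. For Gaussian noise of a fixed positive level, $m$ proportional to $n^2$, and bounded convergent spectra, we determine the least average error of an estimator that is told the eigenvalues. A polynomial-time algorithm that is not told them comes arbitrarily close to this error.
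\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup}
Let $M\in\R^{n\times n}$ be an unknown symmetric matrix. We observe
\begin{equation}\label{model}
y_i=a_i^\T Ma_i+\sqrt{2n}\,\sigma\xi_i,\qquad i=1,\ldots,m,
\end{equation}
together with the vectors $a_i$, where $a_i\sim\mathcal N(0,I)$ and $\xi_i\sim\mathcal N(0,1)$ are all independent. The factor $\sqrt{2n}$ puts $\sigma$ on the scale of a typical eigenvalue of $M$. For $\sigma=0$ and $M=XX^\T$ this is the system studied by Huang and Xu \cite{HX}. It also describes covariance sketching and two-layer networks with quadratic activation.

Without noise, $n(n+1)/2$ equations determine $M$ by linear algebra. The usual reason why fewer suffice is low rank, which means that the eigenvalue zero is repeated many times. But every repeated eigenvalue removes parameters. If the distinct eigenvalues of $M$ have multiplicities $n_1,n_2,\ldots$, then its orbit $\{OMO^\T:O\text{ orthogonal}\}$ is a manifold of dimension
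\begin{equation}\label{dM}
d(M)=\frac12\Big(n^2-\sum_j n_j^2\Big).
\end{equation}
We ask whether one efficient algorithm, knowing nothing about the spectrum, can recover each matrix from about $d(M)$ equations.

\subsection{Related work}
\subsubsection{Low rank matrix recovery}
Convex programming recovers a matrix of rank $r$ from $Cnr$ quadratic measurements \cite{CCG,KRT}. Nonconvex methods are analyzed in \cite{HX,LMCC,McRae}. In particular, \cite{HX} multiplies each term of the gradient by a weight $\exp(-y_i/(\alpha\bar y))$, where $\bar y$ is the mean observation, and states a sample bound that is at least of order $nr^3$. For dense Gaussian measurements, Romanov and Gavish \cite{RG} observed that message passing comes close to the parameter count of the rank $r$ matrices, and conjectured that this count is the true threshold. All of these methods exploit only the eigenvalue zero.

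\subsubsection{Matrices of extensive rank}
The closest work is that of Maillard, Troiani, Martin, Krzakala and Zdeborov\'a \cite{MTMKZ}. For a Wishart matrix $M$ and $m\asymp n^2$, they derived the fixed point equation \eqref{fixed} below and proposed a message passing algorithm tuned to the prior. They observed numerically that the fixed point is unique, and found that the predicted error vanishes at the parameter count. Xu, Maillard, Zdeborov\'a and Krzakala \cite{XMZK} proved the formula for the Bayes error for a class of invariant priors given by convex potentials, under which the nonzero eigenvalues are simple. Nguyen, Lu and Sen \cite{NLS} compared message passing on rank-one and on dense Gaussian measurements. In rectangular matrix denoising, He et al.\ \cite{He} related the small-noise error to the atoms of the spectrum.

\subsubsection{Information dimension}
For vectors with independent entries, the least sampling rate is the R\'enyi information dimension \cite{WV}. It is reached efficiently with a known prior and specially designed measurements \cite{DJM}. The quantity $2d(M)/n^2$ is Voiculescu's free entropy dimension of the spectral distribution of $M$ \cite{Voi}. Our first theorem is thus a matrix counterpart of these results, with independent measurements and no prior.

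\subsection{Our contribution}
Fix $\epsilon>0$ and let $n\to\infty$. We prove the following.
\begin{itemize}
\item Without noise, one algorithm converges linearly to any given symmetric $M$ with high probability when $m\ge d(M)+\epsilon n^2$. Each step takes polynomial time. The term $d(M)$ cannot be lowered (Theorem \ref{exact}).
\item Suppose that $\sigma>0$ is fixed, $m\asymp n^2$, and the spectrum is bounded and convergent. Then one polynomial-time algorithm comes arbitrarily close to the Bayes error of an oracle that knows the eigenvalues and has unlimited time (Theorems \ref{upper} and \ref{lower}). In this regime no spectrum has a gap between statistical and computational limits.
\end{itemize}
For example, an orthogonal projection of rank $n/2$ is recovered from $(1/4+\epsilon)n^2$ equations, although the symmetric matrices of that rank have about $3n^2/8$ parameters. Because of the term $\epsilon n^2$, our results concern $m\asymp n^2$. They do not improve the bound $Cnr$ when $r=o(n)$.

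There are two main ideas. The first is a monotonicity property of free convolution, which makes the fixed point unique for every compactly supported spectrum. The second is a new use of the exponential weights of \cite{HX}, as acceptance probabilities. The accepted vectors are then Gaussian, up to a negligible error, and they turn any estimate into one that has forgotten the data it came from. This lets us use the same measurements again at every scale of the spectrum.

Several other ingredients are adapted from earlier work. The denoiser is the rotationally invariant estimator of \cite{BABP}. The iteration is a block version of the cavity recursion behind message passing \cite{DMM,CT}. Rejection sampling and inverse Wishart matrices appear in the reductions of \cite{BB}, and the reuse of a validation set follows \cite{Dwork}. The lower bound is an area argument as in \cite{MMU,RP}.

\subsection{Organization}
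Section 2 contains notation and two lemmas. Section 3 describes the algorithms, and Section 4 states the main results. Section 5 deduces them from four auxiliary statements, three of which are proved in the Appendix.

\section{Preliminaries}
\subsection{Notations}
Let $\Sy$ be the space of real symmetric $n\times n$ matrices with the trace inner product. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\nf\cdot$ and $\|\cdot\|_*$. We put
\[
\nn Z=\nf Z/\sqrt n,\qquad \ell=\log n .
\]
The empirical distribution of the eigenvalues of $M$ is $\mu_M$. Constants $C,c>0$ depend only on fixed parameters such as $\epsilon$, and $n$ is assumed large. ``With high probability'' means with probability $1-o(1)$, uniformly in $M$. Running times count operations on real numbers, including symmetric eigendecompositions and random draws.

Put $A_i=a_ia_i^\T-I$, so that $\E A_i=0$ and $\E\langle A_i,H\rangle^2=2\nf H^2$ for $H\in\Sy$. For an index set $\Omega$ let
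\[
\cA_\Omega H=(a_i^\T Ha_i)_{i\in\Omega},\qquad \cC_\Omega H=(\langle A_i,H\rangle)_{i\in\Omega}.
\]
The projection $\Pi$ subtracts from a vector the mean of its entries. Thus $\Pi\cA_\Omega=\Pi\cC_\Omega$. The letter $G$ denotes a GOE matrix, that is, a centered Gaussian element of $\Sy$ with $\E\langle G,H\rangle^2=\frac2n\nf H^2$.

For a compactly supported probability measure $\mu$, let $\nu_t$ be its free convolution with the semicircle law of variance $t$. It is the limiting spectral distribution of $M+\sqrt t\,G$ when $\mu_M\to\mu$, and it depends continuously on $\mu$. Its Cauchy transform $g_t(z)=\int(z-x)^{-1}d\nu_t(x)$ satisfies \cite{Pastur,Biane}
\begin{equation}\label{sub}
g_t(z)=\int\frac{d\mu(x)}{z-tg_t(z)-x},\qquad \im z>0 .
\end{equation}
Write $g_t=h_t-\mathrm iq_t$ with $h_t,q_t$ real. The function $g_t$ extends continuously to $\R$, and $\nu_t$ has density $q_t/\pi$. We drop the subscript when $t=1$. Define
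\begin{equation}\label{Dmu}
D_\mu(t)=1-\frac{4t}{3\pi}\int_\R q_t(x)^3\,dx .
\end{equation}
Note that $D_\mu(t)=D_{\mu'}(1)$, where $\mu'$ is the image of $\mu$ under $x\mapsto x/\sqrt t$.

\subsection{Lemmas}
\begin{lemma}\label{conc}
Let $n^2/\ell\le b=|\Omega|\le\ell n^2$ and $2\le p\le\ell$.
\begin{enumerate}
\item[(a)] Let $f_i=f(a_i,\xi_i)$, where $f$ is a polynomial of degree at most $4$ with $\E f_i^2\le1$. Then the $L^p$ norms of
\[
\Big\|\frac1b\sum_{i\in\Omega}(f_ia_ia_i^\T-\E f_ia_ia_i^\T)\Big\|\qquad\text{and}\qquad\frac1b\sum_{i\in\Omega}(f_i-\E f_i)
\]
are at most $\ell^Cn^{-1/2}$ and $\ell^Cn^{-1}$, respectively.
\item[(b)] The $L^p$ norm of $\|\cC_\Omega\|$ is at most $\ell^Cn$. Hence, with a larger $C$, $\|\cC_\Omega\|\le\ell^Cn$ with probability at least $1-n^{-2}$.
\item[(c)] If $b\ge c_0n^2$ and $H\in\Sy$ is fixed, then $\|\Pi\cA_\Omega H\|_2\ge cn\nf H$ with probability at least $1-e^{-cn^2}$, where $c=c(c_0)$.
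\end{enumerate}
\end{lemma}
\begin{proof}
For independent centered symmetric matrices $X_i$ of order at most $n^2$, symmetrization and \cite[Theorem A.1]{CGT} give
\[
\Big(\E\Big\|\sum X_i\Big\|^p\Big)^{1/p}\le C\sqrt\ell\,\Big\|\sum\E X_i^2\Big\|^{1/2}+C\ell\,\big(\E\max_i\|X_i\|^p\big)^{1/p}.
\]
In (a), Gaussian hypercontractivity gives $\|\E X_i^2\|\le Cn$ and bounds the $L^p$ norm of $\max\|X_i\|$ by $\ell^Cn$. The scalar case is the same with $1$ in place of $n$. In (b), take $X_i=A_i\otimes A_i-2I$, acting on $\Sy$. The two bounds are then $Cn^2$ and $\ell^Cn^2$.

For (c), use $\|\Pi x\|_2^2\ge\frac12\sum_i(x_{2i}-x_{2i-1})^2$. The differences are independent quadratic polynomials of variance $4\nf H^2$. By the Paley--Zygmund inequality each exceeds $\nf H$ in absolute value with probability at least $c$. Apply Chernoff's bound.
\end{proof}

Part (b) of the next lemma is the reason why no spectrum is hard.

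\begin{lemma}\label{free}
\begin{enumerate}
\item[(a)] We have $|g|\le1$, $|g(x+\mathrm iy)-g(x)|\le3y^{1/3}$, and $D_\mu(1)=1-\int(2h)^2d\nu$. Moreover, $D_\mu(t)$ is jointly continuous in $t>0$ and in $\mu$, for $\mu$ supported in a fixed interval.
\item[(b)] The function $D_\mu$ is nonincreasing and tends to $0$ at infinity. For every $M\in\Sy$ and $t>0$,
\[
D_{\mu_M}(t)\le 2d(M)/n^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y=\im z$, $w=z-tg_t(z)$, and
\[
u=\int|w-x|^{-2}d\mu(x),\qquad k=-\int(w-x)^{-2}d\mu(x).
\]
The imaginary part of \eqref{sub} reads $q_t=(y+tq_t)u$. So $t|k|\le tu<1$. Differentiating \eqref{sub} gives
\begin{equation}\label{burgers}
g_t'=\frac{k}{1+tk},\qquad \partial_tg_t=-g_tg_t',\qquad \re g_t'=\frac1t\Big(1-\re\frac1{1+tk}\Big)\le\frac1{2t}.
\end{equation}

(a) Let $t=1$. Then $|g|^2\le u<1$, and
\[
\re(1+k)=1-u+2(\im w)^2\int|w-x|^{-4}d\mu\ge2(\im w)^2u^2=2q^2 .
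\]
Hence $|g'|\le1/(2q^2)$. Also $|g'|\le\int|z-x|^{-2}d\nu=q/y$. Together these give $|g'|^3\le y^{-2}$, and integration gives the H\"older bound. Cauchy's theorem gives $\int_\R g^3dx=0$, so $3\int h^2q=\int q^3$. This is the stated identity. By the H\"older bound, $q(x)$ is continuous in $\mu$ for real $x$. Continuity of $D$ follows by dominated convergence and scaling.

(b) On a line $\im z=y>0$, \eqref{burgers} gives $\partial_tq_t=-\partial_x(h_tq_t)$. Integrating by parts,
\[
\frac d{dt}\int q_t^3\,dx=-2\int q_t^3\,\partial_xh_t\,dx\ge-\frac1t\int q_t^3\,dx .
\]
So $t\int q_t^3\,dx$ is nondecreasing in $t$. Letting $y\to0$ shows that $D_\mu$ is nonincreasing. By scaling and continuity, its limit at infinity is $D_{\delta_0}(1)=0$.

Now let $x_j$ be an atom of $\mu_M$ of mass $p_j=n_j/n$. By \eqref{sub}, as $t\to0$ the function $\sqrt t\,g_t(x_j+\sqrt t z)$ converges to the root $\tilde g$ of $\tilde g=p_j/(z-\tilde g)$ in the lower half-plane. By (a) the convergence extends to real $z$, where $-\im\tilde g(x)=\frac12\sqrt{(4p_j-x^2)_+}$. The cube of this function has integral $3\pi p_j^2/4$. For small $t$, different atoms occupy disjoint intervals. Thus $\lim_{t\to0}D_{\mu_M}(t)\le1-\sum p_j^2=2d(M)/n^2$, and monotonicity gives the bound for all $t$.
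\end{proof}

By Lemma \ref{free}, for $\alpha,\sigma>0$ the function $\alpha-D_\mu(t)-\sigma^2/t$ increases strictly from $-\infty$ to $\alpha$. Therefore
\begin{equation}\label{fixed}
\alpha t=\sigma^2+tD_\mu(t)
\end{equation}
has exactly one positive solution $t_\mu(\alpha,\sigma)$, and this solution is continuous in $(\mu,\alpha)$. We set
\[
\cE_\mu(\alpha,\sigma)=\alpha\,t_\mu(\alpha,\sigma)-\sigma^2 .
\]

\section{Spectral Iteration with Exponential-type Restarts}
\subsection{Cross-fitted spectral iteration}
Fix $\kappa>0$ and let $\phi(x)=2x/(x^2+\kappa^2)$. For $Y\in\Sy$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and for $s>0$, define
\[
F(Y)=\frac1n\sum_{l=1}^n\phi(Y-\lambda_lI),\qquad \eta_s(Y)=Y-sF(Y/s),\qquad\eta_0(Y)=Y .
\]
The denoiser $\eta_s$ draws nearby eigenvalues together, wherever they lie. Algorithm \ref{alg1} alternates it with gradient steps. The gradient of each block of data is evaluated at an estimate built without that block.

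\begin{algorithm}[H]
\caption{Cross-fitted spectral iteration}\label{alg1}
\raggedright
\textbf{Input:} measurements indexed by $\Omega$; a start $Z_0$; parameters $\kappa,T,K$.
\begin{enumerate}
\item Choose disjoint blocks $\Omega_1,\ldots,\Omega_K\subset\Omega$ of size $b=\lfloor|\Omega|/K\rfloor$. A set $S\subset\{1,\ldots,K\}$ has \emph{level} $j$ if $|S|=K-T+j$. Put $Z^S=Z_0$ at level $0$.
\item For $j=1,\ldots,T$ and every $S$ of level $j$, compute
\begin{gather*}
(\tilde\rho_i)_{i\in\Omega_k}=\Pi\big(y_{\Omega_k}-\cA_{\Omega_k}Z^{S\setminus k}\big)\quad(k\in S),\qquad \hat s=\frac{\sqrt n\,\|\tilde\rho\|_2}{2b|S|},\\
Y^S=\frac1{|S|}\sum_{k\in S}\Big(Z^{S\setminus k}+\frac1{2b}\sum_{i\in\Omega_k}\tilde\rho_ia_ia_i^\T\Big),\qquad Z^S=\eta_{\hat s}(Y^S).
\end{gather*}
\end{enumerate}
\textbf{Output:} $Z^{\{1,\ldots,K\}}$.
\end{algorithm}

To run it \emph{with tolerance $\epsilon$} means to take $36\kappa^{2/3}=\epsilon/8$, $T=\lceil C_0\log\ell\rceil$ and $K=\lceil4T/\epsilon^2\rceil$, with a large constant $C_0$. There are then at most $2^K\le\ell^C$ sets $S$, so the running time is polynomial.

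\subsection{Exponential-type restart}
The next two subsections concern $\sigma=0$. Let $\zeta=\ell^{-C_2}$ with a large constant $C_2=C_2(\epsilon)$, and let $N=\lfloor\zeta^3n^2\rfloor$. Our analysis of Algorithm \ref{alg1} needs a start that is nearly independent of the data. Algorithm \ref{alg2} produces one from an arbitrary estimate.

\begin{algorithm}[H]
\caption{Exponential-type restart}\label{alg2}
\raggedright
\textbf{Input:} an estimate $Z$; a scale $\tau$; unused measurements $i=0,\ldots,30N$.
\begin{enumerate}
\item Put $\lambda=1/(\ell^2\sqrt n\,\tau)$ and $R_i=y_i-a_i^\T Za_i$.
\item Accept each $i\ge1$ independently with probability $\min\{1,e^{-1-\lambda(R_i-R_0)}\}$.
\item Let $\widehat\Sigma$ be the average of $a_ia_i^\T$ over the first $N$ accepted indices.
\end{enumerate}
\textbf{Output:} $Z+(\widehat\Sigma^{-1}-I)/(2\lambda)$.
\end{algorithm}

\subsection{The complete algorithm}
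Each restart consumes new data, so most progress must come from a step that does not. Given $Z$ and $\tau$, put $R=\tau/\zeta$. For $k\in\mathbb Z$, let $\widehat P_k$ be the spectral projection of $Z$ for the interval $[(k-2)R,(k+2)R]$. Let $\mathcal N$ be the set of $k$ with $\operatorname{rank}\widehat P_k\ge\epsilon n/4$, so that $|\mathcal N|\le20/\epsilon$. Define the seminorm
\[
\Gamma(H)=\frac1n\sum_{k\in\mathcal N}\min_{x\in\R}\|\widehat P_k(H-xI)\widehat P_k\|_* .
\]
The \emph{convex step} returns a solution $Z^+$, to additive accuracy $\zeta\tau$ in the objective, of
\begin{equation}\label{convex}
\min_{Z'\in\Sy:\ \nn{Z'-Z}\le\tau}\ \Gamma(Z')+n^{-3/2}\|\cA_\Omega Z'-y_\Omega\|_2 .
\end{equation}
The projected subgradient method does this in polynomial time.

\begin{algorithm}[H]
\caption{Exact recovery}\label{alg3}
\raggedright
\textbf{Input:} noiseless measurements, of which at most $n^2$ are kept; $\epsilon\in(0,1/4]$.
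\begin{enumerate}
\item Set aside a validation set $\Omega_v$ of size $\lfloor\epsilon n^2/8\rfloor$ and $\lceil16\zeta^{-2}\rceil$ restart blocks of size $30N+1$. Let $\Omega$ be the rest. If $y_\Omega=0$, return $0$. Otherwise put $Z^{(0)}=0$, and let $\tau_0$ be the least power of two that is at least $\|y_\Omega\|_2$.
\item For $k=0,1,\ldots$, put $\tau=2^{-k}\tau_0$ and compute $Z^+$ from $Z^{(k)}$ by the convex step.
\begin{enumerate}
\item If $\|\Pi(y_{\Omega_v}-\cA_{\Omega_v}Z^+)\|_2\le n^{3/2}\tau/\ell$, put $Z^{(k+1)}=Z^+$.
\item Otherwise apply Algorithm \ref{alg2} to $(Z^{(k)},\tau)$ with a new restart block. From its output, run Algorithm \ref{alg1} with tolerance $\epsilon/2$ on $\Omega$, after adding new noise of level $\sigma=\tau/\ell$ to a copy of $y_\Omega$. Call the result $Z^{(k+1)}$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} the sequence $Z^{(k)}$. (Stop if the blocks or the accepted indices run out.)
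\end{algorithm}

\section{Main results}
\begin{theorem}\label{exact}
Fix $\epsilon\in(0,1/4]$ and let $\sigma=0$.
\begin{enumerate}
\item[(a)] Let $M\in\Sy$ be arbitrary and let $m\ge d(M)+\epsilon n^2$. With high probability, Algorithm \ref{alg3} satisfies
\[
\nf{Z^{(k)}-M}\le n^3\,2^{-k}\nf M\qquad\text{for all }k\ge0 .
\]
Each round takes time polynomial in $n$.
\item[(b)] Let $m<d(M)$. For any vectors $a_1,\ldots,a_m$, any measurable decoder fails to recover $OMO^\T$ for Haar almost every orthogonal $O$. The decoder may depend on $M$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $M=XX^\T+xI$ with $X\in\R^{n\times r}$, $r\le n$, then $d(M)\le nr-r(r+1)/2$, whatever the condition number of $X$. If the columns of $X$ are orthogonal and of equal length, then $d(M)=r(n-r)$. A matrix with at most $k$ distinct eigenvalues has $d(M)\le(1-1/k)n^2/2$. The algorithm is not told which case occurs.
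\end{remark}

\begin{theorem}\label{upper}
Fix $\epsilon\in(0,1/2]$ and suppose that $\alpha=2m/n^2\in[2\epsilon,1/\epsilon]$. Let $\sigma>0$, and let $M\in\Sy$ satisfy $\nn M\le\sigma\log n$. With high probability, the output $\widehat M$ of Algorithm \ref{alg1}, with start $0$ and tolerance $\epsilon$, satisfies
\[
\nn{\widehat M-M}^2\le\alpha\,t_{\mu_M}(\alpha-\epsilon,\sigma)-\sigma^2 .
\]
\end{theorem}

The matching lower bound is stated for sequences $M_n$ such that
\begin{equation}\label{H}
\sup_n\|M_n\|<\infty,\qquad \mu_{M_n}\to\mu\ \text{ weakly}.
\end{equation}

\begin{theorem}\label{lower}
Assume \eqref{H}, let $2m/n^2\to\alpha\in(0,\infty)$, and fix $\sigma>0$. Let $M=OM_nO^\T$ with $O$ Haar distributed. Then
\[
\min_{\widehat M}\E\nn{\widehat M-M}^2\longrightarrow\cE_\mu(\alpha,\sigma),
\]
where the minimum is over all estimators, which may depend on $M_n$ and $\sigma$.
\end{theorem}

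Continuity of $t_\mu$ now gives the following consequence.

\begin{corollary}\label{cor}
Let $M_n$, $m$ and $\sigma$ be as in Theorem \ref{lower}, and let $\delta>0$. For all small enough $\epsilon$, Algorithm \ref{alg1} has squared error at most $\cE_\mu(\alpha,\sigma)+\delta$ in $\nn\cdot$ with high probability, for each fixed matrix in the orbit of $M_n$. It uses neither the spectrum nor $\sigma$. No estimator has asymptotic mean squared error below $\cE_\mu(\alpha,\sigma)$ on average over the orbit.
\end{corollary}

\section{The proof of the main results}
The first lemma identifies $tD_\mu(t)$ as a denoising error.

\begin{lemma}\label{denoise}
\begin{enumerate}
\item[(a)] Uniformly in $M\in\Sy$ and $s>0$,
\[
\E\nn{\eta_s(M+sG)-M}^2\le s^2\big(D_{\mu_M}(s^2)+36\kappa^{2/3}+o(1)\big).
\]
\item[(b)] Assume \eqref{H} and let $M=OM_nO^\T$ with $O$ Haar distributed. The Bayes risk in $\nn\cdot^2$ for estimating $M$ from $M+\sqrt t\,G$ tends to $tD_\mu(t)$. In particular, $tD_\mu(t)$ is bounded and nondecreasing in $t$ for every compactly supported $\mu$.
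\end{enumerate}
\end{lemma}

\begin{prop}\label{cross}
Fix $\epsilon\in(0,1/2]$ and $k_0\ge1$, and let $C_0=C_0(\epsilon,k_0)$ be large. Suppose that $\alpha=2|\Omega|/n^2\in[2\epsilon,1/\epsilon]$, that $\sigma>0$, and that $Z_0$ is deterministic with $\nn{Z_0-M}\le\ell^{k_0}\sigma$. With probability at least $1-n^{-1/2}$, the following holds for all starts $\widetilde Z_0$ with $\nn{\widetilde Z_0-Z_0}\le n^{-1/3}\sigma$ simultaneously. The output $Z$ of Algorithm \ref{alg1} with tolerance $\epsilon$ satisfies
\[
\nn{Z-M}^2+\sigma^2\le\alpha\,t_{\mu_M}(\alpha-\epsilon,\sigma).
\]
\end{prop}

Theorem \ref{upper} is the case $Z_0=\widetilde Z_0=0$, $k_0=1$. The next lemma says that the convex step succeeds at all but a few scales, and that those scales are determined by $M$.

\begin{lemma}\label{local}
Under the hypotheses of Theorem \ref{exact}(a), there are a constant $C_1=C_1(\epsilon)$, independent of $C_2$, and a set $\mathcal Q=\mathcal Q(M,\zeta)$ of at most $16\zeta^{-2}$ powers of two with the following property. With high probability, for every power of two $\tau\notin\mathcal Q$ and every $Z$ with $\nn{Z-M}\le\tau$, the convex step gives
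\[
\nn{Z^+-M}\le\ell^{C_1}\zeta\tau .
\]
\end{lemma}

The remaining scales are handled by the restart.

\begin{lemma}\label{restart}
Let $\nn{Z-M}\le\tau$, and let $\widetilde Z_0$ be the output of Algorithm \ref{alg2}. It can be coupled with a matrix $Z_0$, whose law does not depend on $Z$, so that with probability at least $1-1/n$,
\[
\nn{Z_0-M}\le\ell^3\zeta^{-3/2}\tau,\qquad\nn{\widetilde Z_0-Z_0}\le n^{-2/5}\tau .
\]
\end{lemma}
\begin{proof}
Put $\Delta=M-Z$. Then $R_i=a_i^\T\Delta a_i$ and $\lambda\nf\Delta\le\ell^{-2}$. Call $i$ good if $\lambda|R_i-\tr\Delta|\le1/2$. Diagonalizing $\Delta$ and applying Bernstein's inequality shows that $i$ is bad with probability at most $2e^{-c\ell^2}$. Also $\E e^{-2\lambda(R_i-\tr\Delta)}\le2$.

Condition on a good index $0$. A good $i$ is accepted with probability at least $e^{-2}$, and this probability is a fixed multiple of $\exp(-\lambda a_i^\T\Delta a_i)$. So at least $N$ indices are accepted, except with probability $e^{-cN}$. By the Cauchy--Schwarz inequality, bad vectors also have mass at most $Ce^{-c\ell^2}$ under the Gaussian law tilted by this weight. The tilted law is $\mathcal N(0,B^{-2})$, where
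\[
B=(I+2\lambda\Delta)^{1/2}.
\]
Hence, except with probability $CNe^{-c\ell^2}$, the first $N$ accepted vectors can be coupled to equal $B^{-1}\mathsf g_1,\ldots,B^{-1}\mathsf g_N$, with independent standard Gaussian vectors $\mathsf g_i$.

Let $\Xi=(N^{-1}\sum\mathsf g_i\mathsf g_i^\T)^{-1}-I$. With probability at least $1-2e^{-n}$ we have $\|\Xi\|\le C\sqrt{n/N}$ \cite[Corollary 5.35]{Ver}. Since $\widehat\Sigma^{-1}=B(I+\Xi)B$ and $B^2-I=2\lambda\Delta$, we obtain the identity
\[
\widetilde Z_0=M+\frac1{2\lambda}B\,\Xi B .
\]
Take $Z_0=M+\Xi/(2\lambda)$. The bound on $\|\Xi\|$ gives the first claim. Since $\nn{B-I}\le2\lambda\tau$ and $\|B\|\le2$, we have $\nn{\widetilde Z_0-Z_0}\le3\tau\|\Xi\|$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
(a) Keeping only $n^2$ measurements preserves the hypothesis, since $d(M)\le n^2/2$. The restart blocks have total size $o(n^2)$. So
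\begin{equation}\label{size}
d(M)+\tfrac34\epsilon n^2\le|\Omega|\le n^2 .
\end{equation}
Assume $M\ne0$. By Lemma \ref{conc}(c) and the bound $\max_i\|a_i\|_2^2\le2n$, we have $\nn M\le\tau_0\le n^3\nn M$ with high probability. We show that, on one event of high probability, $\nn{Z^{(k)}-M}\le2^{-k}\tau_0$ for all $k$, and restarts occur only at scales in $\mathcal Q$. The induction step has three cases.

\emph{The scale is not in $\mathcal Q$.} Work on the event of Lemma \ref{local} and on the event $\|\cC_{\Omega_v}\|\le\ell^Cn$. The validation residual is at most $\ell^{C+C_1}\zeta n^{3/2}\tau$. If $C_2\ge C+C_1+1$, then $Z^+$ is accepted and its error is at most $\tau/2$. This covers all such scales at once.

\emph{The scale is in $\mathcal Q$ and $Z^+$ is accepted.} For each subset $\mathcal Q'\subset\mathcal Q$, consider the run that ignores $\Omega_v$ and restarts exactly at the scales in $\mathcal Q'$. Its candidates $Z^+$ are independent of the validation data. By induction, the actual run has so far agreed with one of these runs. By Lemma \ref{conc}(c), any of their candidates at a scale $\tau\in\mathcal Q$ with error above $\tau/2$ fails the test, except with total probability $|\mathcal Q|2^{|\mathcal Q|}e^{-cn^2}=o(1)$. So the accepted candidate has error at most $\tau/2$.

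\emph{The scale is in $\mathcal Q$ and a restart occurs.} An unused block is available because $|\mathcal Q|\le16\zeta^{-2}$. Condition on the past and on all data in $\Omega$, and apply Lemma \ref{restart}. If this case does not arise at the scale $\tau$, or if the induction has already failed, draw $Z_0$ independently from the same law. Then the conditional law of $Z_0$ is always the same, so $Z_0$ is independent of the data in $\Omega$.

We may therefore condition on $Z_0$ and apply Proposition \ref{cross} with tolerance $\epsilon/2$, $\sigma=\tau/\ell$ and $k_0=4+3C_2/2$. Its conclusion covers the actual start $\widetilde Z_0$. Let $\alpha=2|\Omega|/n^2\le2$. By \eqref{size} and Lemma \ref{free}(b), $\alpha-\epsilon/2-D_{\mu_M}(t)\ge\epsilon$ for all $t$. Equation \eqref{fixed} then gives $t_{\mu_M}(\alpha-\epsilon/2,\sigma)\le\sigma^2/\epsilon$. Hence the new error is at most $\sqrt{2/\epsilon}\,\tau/\ell\le\tau/2$. The total failure probability over $\tau\in\mathcal Q$ is at most $2|\mathcal Q|n^{-1/2}=o(1)$.

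(b) The orbit is a real analytic manifold of dimension $d(M)$, and the measurement map is analytic. Outside a closed null set this map has locally constant rank at most $m<d(M)$. So it is locally a coordinate projection with fibers of positive dimension. The correctly decoded matrices meet each fiber in at most one point. By Fubini's theorem they form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $\cE(\beta)=\cE_\mu(\beta,\sigma)$. Let $e_n(\beta)$ be the Bayes risk with $\lfloor\beta n^2/2\rfloor$ measurements. It is uniformly bounded and nonincreasing in $\beta$. Apply Theorem \ref{upper}, project its output onto a ball containing the orbit, and let $\epsilon\to0$. This gives $\limsup e_n(\beta)\le\cE(\beta)$ for every $\beta>0$, and likewise the upper bound in the theorem. We show that a smaller risk would leave too little total information.

Fix a large $\beta$, and let $\mathcal I_n$ be the mutual information between $M$ and $m'=\lfloor\beta n^2/2\rfloor$ measurements. The trace of $M$ is known. So the mean squared error in predicting a new value $a^\T Ma$ is $2n$ times the current Bayes risk. The chain rule, the Gaussian bound on entropy and Jensen's inequality give
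\begin{equation}\label{area1}
\frac{4\mathcal I_n}{n^2}\le\int_0^\beta\log\big(1+e_n(\beta')/\sigma^2\big)\,d\beta' .
\end{equation}

Put $\mathcal M(\gamma)=D_\mu(1/\gamma)/\gamma\le1/\gamma$. By \eqref{fixed}, the increasing substitution $\beta=\gamma(\sigma^2+\mathcal M(\gamma))$ gives $\cE(\beta)=\mathcal M(\gamma)$. Integrating by parts twice,
\begin{align}
\int_0^\beta\log\Big(1+\frac{\cE}{\sigma^2}\Big)
&=\beta\log\Big(1+\frac{\mathcal M(\gamma)}{\sigma^2}\Big)-\gamma\mathcal M(\gamma)+\int_0^\gamma\mathcal M\notag\\
&\le\frac1{\gamma\sigma^2}+\int_0^{\gamma_0}\mathcal M,\qquad\gamma_0:=\beta/\sigma^2 .\label{area2}
\end{align}

Next we bound $\mathcal I_n$ from below. Let $\mathcal I_n^G$ be the mutual information between $M$ and $M+\gamma_0^{-1/2}G$. The I-MMSE formula \cite{GSV} states that the derivative of this information in the noise precision is half the Bayes risk in Frobenius norm. With Lemma \ref{denoise}(b), it gives $4\mathcal I^G_n/n^2\to\int_0^{\gamma_0}\mathcal M$.

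Given the $a_i$, our data form a Gaussian observation of $M$ with precision operator $\frac n2\gamma_0\mathsf S$, where $\mathsf S=(\beta n^2)^{-1}\sum_{i\le m'}A_i\otimes A_i$. Add an independent Gaussian observation with precision $\frac n2\gamma_0(I-\mathsf S)_+$. The total information is then at least $\mathcal I_n^G$.

By invariance, the covariance of $M$ is a scalar on traceless matrices, and so it is at most $\frac2{cn}I$. Comparison with the best linear estimator bounds the expected posterior covariance, given our data, by $\frac2n(cI+\gamma_0\mathsf S)^{-1}$. Let $\mathsf s_l$ be the eigenvalues of $\mathsf S$. The Gaussian bound on entropy now gives
\[
\mathcal I_n^G-\mathcal I_n\le\frac12\E\sum_l\log\Big(1+\frac{\gamma_0(1-\mathsf s_l)_+}{c+\gamma_0\mathsf s_l}\Big)\le C\log\beta\ \E\sum_l|1-\mathsf s_l|\le\frac{Cn^2\log\beta}{\sqrt\beta}.
\]
The second step treats $\mathsf s_l\ge1/2$ and $\mathsf s_l<1/2$ separately. The last step uses $\E\sum(1-\mathsf s_l)^2\le C\,\E\nf{A_1}^4/m'\le Cn^2/\beta$.

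Together with \eqref{area1} and \eqref{area2}, this shows that
\[
\limsup_n\int_0^\beta\log\frac{\sigma^2+\cE(\beta')}{\sigma^2+e_n(\beta')}\,d\beta'\le\frac1{\gamma\sigma^2}+\frac{C\log\beta}{\sqrt\beta}.
\]
The right side tends to $0$ as $\beta\to\infty$. Suppose that along a subsequence the Bayes risk in the theorem is at most $\cE(\alpha)-2\delta$. By monotonicity and continuity, eventually $e_n\le\cE-\delta$ on a fixed interval to the right of $\alpha$. Everywhere else the integrand has nonnegative lower limit. Fatou's lemma then bounds the left side below by a positive constant independent of $\beta$, which is a contradiction.
\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{denoise}}
Put $\chi_Y(\theta)=n^{-1}\tr e^{\mathrm i\theta Y}$. Since $\phi(x)=2\int_0^\infty e^{-\kappa\theta}\sin(\theta x)\,d\theta$, we have
\begin{equation}\label{fourier}
F(Y)=2\int_0^\infty e^{-\kappa\theta}\,\im\big(e^{\mathrm i\theta Y}\,\overline{\chi_Y(\theta)}\big)\,d\theta .
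\end{equation}
Let $Y_t=M+\sqrt t\,G$ with $0\le t\le1$. Use Gaussian integration by parts, Duhamel's formula and the identity $\E\,GBG=(\tr B\cdot I+B^\T)/n$. They give
\begin{equation}\label{SD}
\E\,\frac1n\tr(Ge^{\mathrm i\theta Y_t})=\mathrm i\sqrt t\,\E\Big[\int_0^\theta\chi_{Y_t}(\theta')\chi_{Y_t}(\theta-\theta')\,d\theta'+\frac\theta n\chi_{Y_t}(\theta)\Big].
\end{equation}
By the Gaussian Poincar\'e inequality, $\chi_{Y_t}(\theta)$ and $n^{-1}\tr(Ge^{\mathrm i\theta Y_t})$ have variance at most $C(1+\theta^2)/n^2$. So on bounded sets of $\theta$, the function $\bar\chi_t=\E\chi_{Y_t}$ satisfies
\[
\partial_t\bar\chi_t(\theta)=-\frac\theta2\int_0^\theta\bar\chi_t(\theta')\bar\chi_t(\theta-\theta')\,d\theta'+O(1/n),\qquad|\bar\chi_t|\le1,
\]
uniformly in $M$. The matrix $M\otimes I_k$ gives the same equation with the same initial value. Compare the two solutions by Gr\"onwall's inequality and let $k\to\infty$. This shows that $\bar\chi_1$ is within $O(1/n)$ of the characteristic function of the measure $\nu$ associated with $\mu_M$.

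Put $Y=Y_1$. Let $f$ be a real function whose Fourier transform is dominated by a fixed function $\omega$ with $\int(1+|\theta|)\omega(\theta)\,d\theta<\infty$. Expand the square and use \eqref{SD}. Uniformly in $M$ and $f$, with errors tending to $0$ in $L^1$,
\begin{align}
\nn{G-f(Y)}^2&=1+\int f^2d\nu-2\iint\frac{f(x)-f(x')}{x-x'}\,d\nu(x)\,d\nu(x')+o(1)\notag\\
&=D_{\mu_M}(1)+\int(f-2h)^2d\nu+o(1).\label{risk}
\end{align}
In the last step, the double integral equals $2\int fh\,d\nu$, and we used Lemma \ref{free}(a).

(a) By scaling we may take $s=1$. Let $f(x)=2\re g(x+\mathrm i\kappa)=\int\phi(x-x')\,d\nu(x')$. Its Fourier transform is dominated by a multiple of $e^{-\kappa|\theta|}$. By \eqref{fourier}, $\|F(Y)-f(Y)\|\to0$ in $L^2$, uniformly in $M$. By Lemma \ref{free}(a), $|f-2h|\le6\kappa^{1/3}$. Since $\eta_1(Y)-M=G-F(Y)$, \eqref{risk} proves the claim.

(b) Again take $t=1$. The upper bound follows from (a) by letting $\kappa\to0$. The posterior mean is a positive multiple of the gradient of
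\[
Y\mapsto\log\E_O\exp\big(\tfrac n2\langle Y,OM_nO^\T\rangle\big).
\]
This function is convex and invariant under orthogonal conjugation. So its gradient is diagonal in the eigenbasis of $Y$, with entries ordered like the eigenvalues of $Y$. Thus the posterior mean is $\psi_Y(Y)$ for some nondecreasing function $\psi_Y$ with $|\psi_Y|\le\|M_n\|$.

With high probability the spectrum of $Y$ lies in a fixed interval, and $\mu_Y$ converges to a measure $\nu$ without atoms. Divide the interval into $k$ cells of $\nu$-mass $1/k$. Every bounded monotone function is within $Ck^{-1/2}$, in $L^2(\mu_Y)$, of a step function on these cells with values in a fixed finite grid. Smoothing these step functions gives a finite family of smooth functions $\psi$ with the same approximation property, with high probability. For each $\psi$, apply \eqref{risk} to a compactly supported smooth $f$ that equals $x-\psi(x)$ on the interval. It gives $\nn{\psi(Y)-M}^2\ge D_\mu(1)-o(1)$ with high probability. Letting $k\to\infty$ proves the lower bound.

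Finally, every compactly supported $\mu$ arises in \eqref{H}, and Bayes risks are bounded and nondecreasing in the noise variance.\qed

\subsection{Proof of Proposition \ref{cross}}
By scaling, take $\sigma=1$. Duhamel's formula applied to \eqref{fourier} gives
\begin{equation}\label{smooth}
\|F\|\le C,\qquad\|DF[E]\|_\bullet\le C\|E\|_\bullet,\qquad\|D^2F[E,E']\|_*\le C\|E\|_*\|E'\|,
\end{equation}
where $\|\cdot\|_\bullet$ is any of the operator, Frobenius and nuclear norms. Also $\|\eta_s(Y)-\eta_{s'}(Y)\|\le C|s-s'|$, because $\phi(x)-x\phi'(x)$ is bounded.

We first study an ideal iteration, with exact centering and deterministic scales. Put $\Delta^S=M-Z_0$ at level $0$. By symmetry, $v_j=\E\nn{\Delta^S}^2$ will depend only on the level $j$ of $S$. For $S$ of level $j\ge1$ let
\[
m_j=b|S|,\qquad t_j=s_j^2=\frac{n^2(1+v_{j-1})}{2m_j}\ge\epsilon .
\]
For $k\in S$ and $i\in\Omega_k$, write $\Delta_i=\Delta^{S\setminus k}$ and $\rho_i=\langle A_i,\Delta_i\rangle+\sqrt{2n}\,\xi_i$. Define
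\[
W^S=\frac1{2m_j}\sum_i\rho_iA_i-\frac1{|S|}\sum_{k\in S}\Delta^{S\setminus k},\qquad\Delta^S=M-\eta_{s_j}(M+W^S).
\]
The matrix $\Delta^{S\setminus k}$ is independent of block $k$. We write $X\prec x$ if, for each fixed $p$, the $L^p$ norm of $X$ is at most $\ell^{C_pT}x$. Note that $\ell^{C_pT}=n^{o(1)}$.

\smallskip
\emph{Step 1: moments and derivatives.} Let $\cB_k=\frac1{2b}\cC_{\Omega_k}^*\cC_{\Omega_k}-I$. By Lemma \ref{conc}, the norm of $\cB_k$ as an operator on $(\Sy,\nf\cdot)$ is at most $\ell^C$ in $L^p$. For fixed $H$, the same lemma gives
\begin{equation}\label{BH}
(\E\|\cB_kH\|^p)^{1/p}\le\ell^C\nn H .
\end{equation}
The noise term in $W^S$ has operator norm at most $\ell^C$ in $L^p$. Also $\nn{\Delta^S}\le\|W^S\|+Cs_j$. By independence, each level multiplies the $L^p$ bounds by at most $\ell^C$. Hence
\[
\|W^S\|,\ \nn{\Delta^S},\ s_j\prec1,\qquad\max_i|\rho_i|,\ \max_i\|\Delta_ia_i\|_2\prec\sqrt n .
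\]
The derivative of $W^S$ in a unit direction $(\dot a_i,\dot\xi_i)_i$ is
\begin{equation}\label{deriv}
\frac1{m_j}\sum_i\rho_i\sym(\dot a_ia_i^\T)+\frac1{m_j}\sum_i\big(\dot a_i^\T\Delta_ia_i+\sqrt{n/2}\,\dot\xi_i\big)A_i+\frac1{|S|}\sum_k\cB_k\dot\Delta^{S\setminus k},
\end{equation}
where $\sym B=(B+B^\T)/2$. The matrix with rows $a_i$ and the operators $\cC_{\Omega_k}$ have norm $\prec n$. So the first two sums have Frobenius norm $\prec n^{-1/2}$, uniformly in the direction. By \eqref{smooth}, independence and induction, the Jacobian of $\Delta^S$ has operator norm $\prec n^{-1/2}$.

This has two consequences. The Gaussian Poincar\'e inequality gives the first bound below. The second holds because the Jacobian has rank at most $n^2$. With $\partial_{il}$ denoting differentiation in the $l$th entry of $a_i$,
\begin{equation}\label{two}
\operatorname{Var}\nn{\Delta^S}^2\le n^{-2+o(1)},\qquad\sum_{i,l}\E\nn{\partial_{il}\Delta^S}^2\le n^{o(1)}.
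\end{equation}

\smallskip
\emph{Step 2: comparison with Gaussian noise.} Fix $S$ of level $j$. Write $W=W^S$, $s=s_j$ and $\Phi(E)=\nn{\eta_s(M+E)-M}^2$. We claim that
\begin{equation}\label{compare}
|\E\Phi(W)-\E\Phi(sG)|\le n^{-1/2+o(1)}.
\end{equation}
Let $W_u=\sqrt u\,W+\sqrt{1-u}\,sG$, with $G$ independent of the data. Let $P$ and $\cH$ be the gradient and Hessian of $\Phi$ at $W_u$. By \eqref{smooth},
\begin{equation}\label{hess}
\|P\|\le\frac Cn(s+\|W_u\|),\qquad|\cH(E,E')|\le\frac Cn(1+\|W_u\|)\,\|E\|_*\|E'\| .
\end{equation}
Here $\|W_u\|\prec1$. Integration by parts in $G$ gives
\begin{equation}\label{interp}
\frac d{du}\E\Phi(W_u)=\frac1{2\sqrt u}\E\langle P,W\rangle-\frac{s^2}n\E\operatorname{Tr}\cH,
\end{equation}
where $\operatorname{Tr}$ is the trace of a bilinear form on $\Sy$.

Let $e_l$ be the coordinate vectors, $V_{il}=\sym(e_la_i^\T)$, and $\Sigma_k=b^{-1}\sum_{i\in\Omega_k}a_ia_i^\T$. Since $\Delta_i$ does not depend on $a_i$, integration by parts in $a_i$ gives
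\[
\E\rho_i\langle P,A_i\rangle=2\E\,a_i^\T\Delta_iPa_i+\sqrt u\sum_l\E\rho_i\cH(V_{il},\partial_{il}W).
\]
Summing over $i$, we get
\begin{equation}\label{stein}
\E\langle P,W\rangle=\frac1{|S|}\sum_k\E\tr\big(\Delta^{S\setminus k}P(\Sigma_k-I)\big)+\frac{\sqrt u}{2m_j}\sum_{i,l}\E\rho_i\cH(V_{il},\partial_{il}W).
\end{equation}
The first term is $O(n^{-1/2+o(1)})$, because $\|\Delta^{S\setminus k}\|_*\prec n$, $\|P\|\prec1/n$ and $\|\Sigma_k-I\|\prec n^{-1/2}$. For the second term, \eqref{deriv} gives
\[
\partial_{il}W=\frac{\rho_i}{m_j}V_{il}+\frac{(\Delta_ia_i)_l}{m_j}A_i+U_{il},\qquad U_{il}=\frac1{|S|}\sum_k\cB_k\,\partial_{il}\Delta^{S\setminus k}.
\]
We treat these three parts in reverse order, omitting the common factor $\sqrt u$.

The matrix $\partial_{il}\Delta^{S\setminus k}$ is independent of $\cB_k$. So \eqref{BH} and \eqref{two} give $\sum_{i,l}\E\|U_{il}\|^2\le n^{o(1)}$. Also $|\rho_i|\,\|V_{il}\|_*\prec n$. By \eqref{hess} and the Cauchy--Schwarz inequality, the third part contributes at most $n^{o(1)}m_j^{-1}\sqrt{m_jn}=n^{-1/2+o(1)}$.

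The second part contributes $(2m_j^2)^{-1}\sum_i\E\rho_i\cH(\sym(\Delta_ia_ia_i^\T),A_i)$. By \eqref{hess}, each summand is at most $n^{o(1)}\sqrt n\cdot n^{-1}\cdot n\cdot n$ in absolute value. So the total is again $O(n^{-1/2+o(1)})$.

For the first part, define $\cH^\sharp\in\Sy$ by $x^\T\cH^\sharp x=\sum_l\cH(\sym(e_lx^\T),\sym(e_lx^\T))$. Then $\|\cH^\sharp\|\prec1$ and $\tr\cH^\sharp=\operatorname{Tr}\cH$. The contribution is $(2m_j)^{-1}\E\langle\Lambda,\cH^\sharp\rangle$, where $\Lambda=m_j^{-1}\sum_i\rho_i^2a_ia_i^\T$. A Gaussian moment computation gives
\[
\E[\rho_i^2a_ia_i^\T\mid\Delta_i]=2n(1+\nn{\Delta_i}^2)I+8\Delta_i^2 .
\]
Apply Lemma \ref{conc}(a) to each block, and use \eqref{two} and $\|\Delta_i^2\|_*\prec n$. We find that $\|\Lambda-2n(1+v_{j-1})I\|_*$ is at most $n^{3/2+o(1)}$ in $L^2$. So the first part contributes $\frac{2s^2}n\E\operatorname{Tr}\cH+O(n^{-1/2+o(1)})$.

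Insert these estimates in \eqref{interp}. The trace terms cancel, and integration over $u\in[0,1]$ proves \eqref{compare}.

\smallskip
\emph{Step 3: the scalar recursion.} Put $\beta=\alpha-\epsilon$, $D=D_{\mu_M}$ and $t_*=t_{\mu_M}(\beta,1)\ge\epsilon$. By \eqref{compare} and Lemma \ref{denoise}(a),
\[
v_j\le t_j\big(D(t_j)+\epsilon/4\big).
\]
Let $\bar t=\max(t_j,t_*)$. Since $tD(t)$ is nondecreasing and $D$ is nonincreasing, we have $1+t_jD(t_j)\le1+\bar tD(\bar t)\le\beta\bar t$. The choice of $K$ gives $2m_{j+1}/n^2\ge\beta+\epsilon/2$. Therefore
\[
1+v_j\le(\beta+\epsilon/4)\max(t_j,t_*),\qquad t_{j+1}\le(1-\epsilon^2/4)\max(t_j,t_*).
\]
Since $t_1\le\ell^{2k_0+1}$, a large $C_0$ ensures $t_T\le t_*$. Hence
\begin{equation}\label{slack}
1+v_T\le\alpha t_*-3\epsilon^2/4 .
\end{equation}

\smallskip
\emph{Step 4: the actual iteration.} There are at most $\ell^C$ sets $S$. By Lemma \ref{conc}, \eqref{two} and Chebyshev's inequality, the following hold for all $S$ and $k$ with probability at least $1-n^{-1/2}$:
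\begin{gather*}
\|\cC_{\Omega_k}\|\le\ell^Cn,\qquad\Big|\frac1b\sum_{i\in\Omega_k}\rho_i\Big|\le1,\\
\Big|\frac{\sqrt n\,\|\rho\|_2}{2m_j}-s_j\Big|\le n^{-1/3},\qquad\big|\nn{\Delta^S}^2-v_j\big|\le n^{-1/3}.
\end{gather*}
Run Algorithm \ref{alg1} from any allowed start. Let $\delta_j$ be the maximum of $\nn{Z^S-(M-\Delta^S)}$ at level $j$. On the above event,
\[
\|\tilde\rho-\rho\|_2\le\ell^Cn^{3/2}(\delta_{j-1}+n^{-1/2}).
\]
As $\tilde\rho$ is centered in each block, $\sum\tilde\rho_ia_ia_i^\T=\sum\tilde\rho_iA_i$. So $\nn{Y^S-M-W^S}$ and $|\hat s-s_j|$ are at most $\ell^C(\delta_{j-1}+n^{-1/3})$. The Lipschitz bounds for $\eta$ give the same estimate for $\delta_j$. Thus $\delta_T\le n^{-1/3+o(1)}$, and \eqref{slack} completes the proof.\qed

\subsection{Proof of Lemma \ref{local}}
Call an eigenvalue $x_j$ of $M$ \emph{heavy} if $n_j\ge\epsilon n/2$, and let $P_j$ be its eigenprojection. Let $\cT$ be the space of $H\in\Sy$ such that $P_jHP_j$ is a multiple of $P_j$ for every heavy $x_j$. Let $H_\perp$ be the orthogonal projection of $H$ onto $\cT^\perp$. By \eqref{dM},
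\[
\dim\cT\le d(M)+\epsilon n^2/4+n .
\]

\smallskip
\emph{Step 1: an injectivity estimate.} We show that for some $L=\ell^{C(\epsilon)}$, with high probability,
\begin{equation}\label{inj}
\nn H\le L\big(n^{-1}\|H_\perp\|_*+n^{-3/2}\|\cA_\Omega H\|_2\big)\qquad\text{for all }H\in\Sy .
\end{equation}
Split $\Omega$ into $\Omega'$ and $\Omega''$ with $|\Omega''|=\lfloor\epsilon n^2/4\rfloor$. By \eqref{size}, $m':=|\Omega'|\ge\dim\cT+\epsilon n^2/5$. Number the indices of $\Omega'$ from $1$ to $m'$. Let $z_i$ be the projection of $A_i/\sqrt2$ onto $\cT$. These vectors are isotropic in $\cT$. For a large constant $k_1$, put
\[
\vartheta=n^2\ell^{-k_1},\qquad Q_i=\Big(\vartheta I+\sum_{l\le i}z_l\otimes z_l\Big)^{-1}\quad\text{on }\cT .
\]
For a fixed symmetric operator $Q$, the Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}\langle z_i,Qz_i\rangle\le C\|Q\|^2\,\E\nf{A_i}^2\|a_i\|_2^2\le C\|Q\|^2n^3 .
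\]
For $Q=Q_{i-1}$ this is $o(1)$. So, with high probability, all but $o(n^2)$ indices satisfy $1+\langle z_i,Q_{i-1}z_i\rangle\ge\tr Q_{i-1}\ge\tr Q_{m'}$. On the other hand, concavity of the logarithm and Markov's inequality give, with high probability,
\[
\sum_i\log(1+\langle z_i,Q_{i-1}z_i\rangle)=\log\det\Big(I+\vartheta^{-1}\sum_iz_i\otimes z_i\Big)\le(k_1+1)\dim\cT\log\ell .
\]
Since $\dim\cT\le(1-\epsilon/5)m'$, a large $k_1=k_1(\epsilon)$ yields $\tr Q_{m'}\le\ell^{k_1-2}$. Hence $\sum z_i\otimes z_i$ has at most $2n^2/\ell^2$ eigenvalues below $\vartheta$. Let $\cT_0$ be spanned by the corresponding eigenvectors and by $\sum z_i$. Then
\begin{equation}\label{T1}
\|\Pi\cA_{\Omega'}H\|_2\ge n\ell^{-k_1/2}\nf H\qquad\text{for }H\in\cT\cap\cT_0^\perp .
\end{equation}

Condition on the data in $\Omega'$, and consider
\[
\mathcal K=\{H:\ \nf H=1,\ \|H_\perp\|_*\le\sqrt n/L,\ \|\Pi\cA_{\Omega'}H\|_2\le n/L\}.
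\]
For $H\in\mathcal K$, the matrix $H_\perp$ is within Frobenius distance $\sqrt\ell/L$ of its best approximation of rank $k=\lceil n/\ell\rceil$. The matrices of rank at most $k$ in the Frobenius unit ball have a $1/L$-net of size $(CL)^{Cnk}$ \cite[Lemma 3.1]{CP}. The unit ball of $\cT_0$ has one of size $(3L)^{\dim\cT_0}$.

So $\mathcal K$ splits into $e^{o(n^2)}$ cells, on each of which the components in $\cT^\perp$ and $\cT_0$ vary by at most $C\sqrt\ell/L$. By \eqref{T1} and Lemma \ref{conc}(b), each cell has Frobenius diameter at most $\ell^C/L$, with $C$ independent of $L$.

Choose one point in each cell and apply Lemma \ref{conc}(c) to $\Omega''$, with a union bound. Then extend to the whole cell by Lemma \ref{conc}(b). If $L$ is a large enough power of $\ell$, we get $\|\Pi\cA_{\Omega''}H\|_2\ge cn/2>n/L$ for all $H\in\mathcal K$. A matrix of Frobenius norm one violating \eqref{inj} would lie in $\mathcal K$ and contradict this bound. This proves \eqref{inj}. The rest of the argument is deterministic.

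\smallskip
\emph{Step 2: $\Gamma$ controls $H_\perp$.} Put $\Delta=M-Z$, so that $\nf\Delta\le\zeta R\sqrt n$. For a heavy $x_j$, choose $k$ with $|x_j-kR|\le R$, and write $\widehat P=\widehat P_k$. The identity $(Z-x_jI)P_j=-\Delta P_j$ gives
\[
\nf{(I-\widehat P)P_j}\le\zeta\sqrt n .
\]
In particular, $\operatorname{rank}\widehat P\ge n_j-\zeta^2n$, so $k\in\mathcal N$.

Given $H$, let $x$ be a median eigenvalue of its compression to the range of $\widehat P$. This $x$ attains the minimum in the definition of $\Gamma$. It satisfies $x^2\epsilon n/8\le\nf H^2$, and so $\nf{H-xI}\le C\nf H$. Moreover,
\[
\|P_j(H-xI)P_j\|_*\le\|\widehat P(H-xI)\widehat P\|_*+2\nf{(I-\widehat P)P_j}\nf{H-xI}.
\]
Replacing $x$ on the left by $\tr(P_jH)/n_j$ at most doubles that side. Summing over the at most $2/\epsilon$ heavy eigenvalues gives
\begin{equation}\label{ctrl}
n^{-1}\|H_\perp\|_*\le C\Gamma(H)+C\zeta\nn H .
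\end{equation}

\smallskip
\emph{Step 3: $\Gamma(M)$ is small at most scales.} Let $(\lambda_l,u_l)$ be the eigenpairs of $M$. With $R=\tau/\zeta$, put
\[
w(\tau)=\frac1{n^2}\sum_{l,l':\ |\lambda_l-\lambda_{l'}|\le8R}\frac{|\lambda_l-\lambda_{l'}|}R .
\]
As $\tau$ runs over the powers of two, each pair contributes a geometric series with sum at most $16/n^2$. So $\sum_\tau w(\tau)\le16$, and the set $\mathcal Q=\{\tau:w(\tau)>\zeta^2\}$ has at most $16\zeta^{-2}$ elements.

Fix $k\in\mathcal N$ and let $J=\{l:|\lambda_l-kR|\le4R\}$. For $l\notin J$, the identity $(Z-\lambda_lI)u_l=-\Delta u_l$ gives
\[
\|\widehat P_ku_l\|_2\le\frac{2\|\Delta u_l\|_2}{|\lambda_l-kR|}.
\]
Summing squares shows that $|J|\ge\operatorname{rank}\widehat P_k-\zeta^2n\ge\epsilon n/8$. For $l'\in J$, the same estimate gives
\[
\|\widehat P_k(M-\lambda_{l'}I)\widehat P_k\|_*\le\sum_l|\lambda_l-\lambda_{l'}|\,\|\widehat P_ku_l\|_2^2\le\sum_{l\in J}|\lambda_l-\lambda_{l'}|+\frac{2\nf\Delta^2}R .
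\]
Average over $l'\in J$ and sum over $k\in\mathcal N$. We obtain $\Gamma(M)\le C(Rw(\tau)+\zeta\tau)$, which is at most $C\zeta\tau$ when $\tau\notin\mathcal Q$.

Finally, $M$ is feasible in \eqref{convex}. So $H=Z^+-M$ satisfies $\nn H\le2\tau$ and
\[
\Gamma(H)+n^{-3/2}\|\cA_\Omega H\|_2\le2\Gamma(M)+\zeta\tau\le C\zeta\tau .
\]
By \eqref{inj} and \eqref{ctrl}, $\nn H\le CL\zeta\tau$, as required.\qed

\begin{thebibliography}{99}
\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{BB} M. Brennan and G. Bresler, Reducibility and statistical-computational gaps from secret leakage, \emph{COLT} (2020).
\bibitem{BABP} J. Bun, R. Allez, J.-P. Bouchaud and M. Potters, Rotational invariant estimator for general noisy matrices, \emph{IEEE Trans. Inform. Theory} 62 (2016).
\bibitem{CP} E. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011).
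\bibitem{CGT} R. Y. Chen, A. Gittens and J. A. Tropp, The masked sample covariance estimator: an analysis using matrix concentration inequalities, \emph{Inf. Inference} 1 (2012).
\bibitem{CT} W.-K. Chen and S. Tang, On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization, \emph{Comm. Math. Phys.} 386 (2021).
\bibitem{CCG} Y. Chen, Y. Chi and A. Goldsmith, Exact and stable covariance estimation from quadratic sampling via convex programming, \emph{IEEE Trans. Inform. Theory} 61 (2015).
\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari, Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{DMM} D. Donoho, A. Maleki and A. Montanari, Message-passing algorithms for compressed sensing, \emph{Proc. Natl. Acad. Sci. USA} 106 (2009).
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, The reusable holdout: preserving validity in adaptive data analysis, \emph{Science} 349 (2015).
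\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{He} Z. He, Q. Chen, J. Ma, H. Zhang and X. Yuan, Extensive-rank matrix denoising under i.i.d. non-Gaussian noise, arXiv:2611.29179.
\bibitem{HX} M. Huang and Z. Xu, Solving systems of quadratic equations via exponential-type gradient descent algorithm, arXiv:1806.00904.
\bibitem{KRT} R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, \emph{Appl. Comput. Harmon. Anal.} 42 (2017).
\bibitem{LMCC} Y. Li, C. Ma, Y. Chen and Y. Chi, Nonconvex matrix factorization from rank-one measurements, arXiv:1802.06286.
\bibitem{MTMKZ} A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborov\'a, Bayes-optimal learning of an extensive-width neural network from quadratically many samples, arXiv:2408.03733.
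\bibitem{McRae} A. D. McRae, Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization, arXiv:2505.02636.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, \emph{IEEE Trans. Inform. Theory} 54 (2008).
\bibitem{NLS} D. T. Nguyen, Y. M. Lu and S. Sen, Quantitative universality of approximate message passing for rank-one quadratic sensing, arXiv:2610.05327.
\bibitem{Pastur} L. Pastur, On the spectrum of random matrices, \emph{Theoret. Math. Phys.} 10 (1972).
\bibitem{RP} G. Reeves and H. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, \emph{IEEE Trans. Inform. Theory} 65 (2019).
\bibitem{RG} E. Romanov and M. Gavish, Near-optimal matrix recovery from random linear measurements, \emph{Proc. Natl. Acad. Sci. USA} 115 (2018).
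\bibitem{Ver} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.
\bibitem{Voi} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory II, \emph{Invent. Math.} 118 (1994).
\bibitem{WV} Y. Wu and S. Verd\'u, R\'enyi information dimension: fundamental limits of almost lossless analog compression, \emph{IEEE Trans. Inform. Theory} 56 (2010).
\bibitem{XMZK} Y. Xu, A. Maillard, L. Zdeborov\'a and F. Krzakala, Fundamental limits of matrix sensing: exact asymptotics, universality, and applications, arXiv:2503.14121.
\end{thebibliography}
\end{document}
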